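\documentclass[letterpaper,aps,pra,notitlepage,nofootinbib,twocolumn,10pt,floatfix]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\ot}{\otimes}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\title{A short proof of the sample complexity of quantum state tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Haah, Harrow, Ji, Wu and Yu proved that $O(dr/\delta)\ln(d/\delta)$ copies
determine a $d$-dimensional state of rank $r$ to infidelity $\delta$, and that
this is optimal up to logarithms. The known proofs of the upper bound either
use the irreducible representations of the unitary group or construct a
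channel that purifies the unknown state. We give a proof that does neither.
One operator inequality, which says that a tensor power lies in the symmetric
subspace, bounds the outcome density of a pretty good measurement in three
lines. The measurement does not need to know $r$, and the factor
$\ln(d/\delta)$ improves to $\ln(2/\delta)$. The same inequality, together
with concentration of measure, gives a short proof that $\Omega(dr/\eps^2)$
copies are necessary for trace distance $\eps$.
\end{abstract}

\maketitle

\begin{table*}[t]
\centering
\caption{Number of copies for tomography of a $d$-dimensional state of rank at
most $r$, with collective measurements and fixed success probability. Our
bounds imply those of Haah et al. They do not improve on the last column; the
contribution of this paper is the proofs.}
\begin{tabular}{|c|c|c|c|}
\hline
 & This paper & Haah et al.~\cite{HHJWY} & Best known \\
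\hline
Sufficient for infidelity $\delta$
 & $O(dr/\delta)\ln(2/\delta)$
 & $O(dr/\delta)\ln(d/\delta)$
 & $O(dr/\delta)$ \cite{PSW,PSTW} \\
\hline
Necessary for trace distance $\eps$
 & $\Omega(dr/\eps^2)$
 & $\Omega(dr/\eps^2)/\ln(d/r\eps)$, and $\Omega(d^2/\eps^2)$ if $r=d$
 & $\Omega(dr/\eps^2)$ \cite{SSW} \\
\hline
\end{tabular}
\label{tb:result}
\end{table*}

Why should about $dr/\delta$ copies of a rank-$r$ state $\rho$ on $\bbC^d$ be
enough to learn it with fidelity $1-\delta$? Haah, Harrow, Ji, Wu and
Yu~\cite{HHJWY} gave the following answer. There is a measurement on
$\rho^{\ot n}$ that reports the state $\sigma$ with probability density at most
\[
(n+1)^{O(dr)}\,F(\rho,\sigma)^{2n},
\]
where $F$ is the fidelity. Once $n\delta$ is somewhat larger than $dr$, the
second factor makes all poor estimates unlikely. For pure states such a
formula can be read off from the symmetric subspace. For mixed states it has
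seemed to require much more.

Here we show that the symmetric subspace is enough for mixed states too. It
supplies an operator that commutes with every tensor power and, up to a known
factor, dominates every positive tensor power. The one idea is to apply this
domination to the matrix $\sqrt{\sqrt\rho\,\sigma\sqrt\rho}$, whose rank is at
most $r$ and whose trace is the fidelity. The entire proof of the upper bound
is Lemma~\ref{lem:S} and Theorem~\ref{thm:UB}. The matching lower bound is
Theorem~\ref{thm:LB}. Table~\ref{tb:result} compares the statements with
earlier ones.

\paragraph*{Notation}
A state is a density matrix. For Hermitian operators, $A\le B$ means that
$B-A$ is positive semidefinite. The trace norm is $\|\cdot\|_1$ and the
Frobenius norm is $\|\cdot\|_2$. On $(\bbC^d\ot\bbC^k)^{\ot n}$, the partial
trace over all the factors $\bbC^k$ is written $\tr_2$. To exclude degenerate
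cases we assume throughout that $d\ge2$, $1\le r\le d$ and $n\ge1$.

\section{Accuracy measures}

We use the fidelity and the trace distance,
\[
F(\rho,\sigma)=\tr\sqrt{\sqrt\rho\,\sigma\sqrt\rho},\qquad
T(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1,
\]
and call $1-F$ the infidelity. Because~\cite{FvdG}
\begin{equation}
T\le\sqrt{1-F^2}\le\sqrt{2(1-F)},
\label{eq:FvdG}
\end{equation}
it is enough to prove the upper bound for $F$ and the lower bound for $T$.

About $F$ we need only its definition. About $T$ we need the triangle
inequality and two textbook facts. First,
$T(\rho,\sigma)\ge\tr[Q(\rho-\sigma)]$ for every projector $Q$. Second, if
unit vectors $\psi$ and $\phi$ purify $\rho$ and $\sigma$, then
\begin{equation}
T(\rho,\sigma)\le\sqrt{1-|\langle\psi|\phi\rangle|^2}\le\|\psi-\phi\|.
\label{eq:Tpure}
\end{equation}

\section{Previous Results}
\label{sec:prior}

Hayashi~\cite{Hayashi98} solved the pure-state problem by a measurement on the
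symmetric subspace. For mixed states, Haah et al.~\cite{HHJWY} constructed a
measurement, independent of $r$, whose output $\hat\rho$ obeys
\begin{equation}
\Pr[F(\rho,\hat\rho)\le1-\delta]\le(n+1)^{3dr}e^{-2n\delta}.
\label{eq:HHJWY}
\end{equation}
They obtained a similar bound for a pretty good measurement
(PGM)~\cite{Belavkin,HW94}. Their proof decomposes $(\bbC^d)^{\ot n}$ by
Schur--Weyl duality, estimates Schur polynomials by their leading monomials,
and bounds the dimensions of the irreducible representations. We take from
them the use of a PGM, the form of the density bound, and the step of writing
$\sqrt\rho\,\sigma\sqrt\rho$ as a square.

At the same time, O'Donnell and Wright~\cite{OW} showed that $O(dr/\eps^2)$
copies suffice in trace distance. Nayak and Zhou~\cite{NZ} have reproved this
without representation theory. It does not imply the fidelity bound. The
logarithm in the fidelity bound was removed by Pelecanos, Spilecki and
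Wright~\cite{PSW}, using representation theory.

The operator in our Lemma~\ref{lem:S} is not new. Apart from an average over
ranks, it is the de Finetti state in the post-selection technique of
Christandl, K\"onig and Renner~\cite{CKR}. ``Universal'' states that commute
with and dominate all tensor powers appear in Refs.~\cite{Hayashi09,HT}, and
Christandl and Renner~\cite{CR} used post-selection to build confidence regions
for tomography. What is new, to our knowledge, is that these two properties
alone give the fidelity bound, through Eq.~\eqref{eq:main} below.

\subsection{Tomography by random purification}

The simplest earlier proof we know is due to Pelecanos, Spilecki, Tang and
Wright~\cite{PSTW}. They turn $\rho^{\ot n}$ into $n$ copies of a random
purification in $\bbC^d\ot\bbC^r$, using a channel of Tang, Wright and
Zhandry~\cite{TWZ}. They then estimate this pure state and finish with
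Uhlmann's theorem. Girardi, Mele and Lami~\cite{GML} simplified the channel.
Lowe and Tan~\cite{LT} did so for every rank and gave a complete analysis of
tomography that avoids irreducible representations.

In this approach the work lies in the channel. One builds it from an average
over Haar-random isometries, shows with the commutant form of Schur--Weyl
duality that it is a channel acting as claimed, and only then turns to the
symmetric subspace. Our proof needs only the symmetric subspace. It uses no
channel, no form of Schur--Weyl duality, no separate pure-state estimator, and
not Uhlmann's theorem. The simplification is in the analysis and not in the
measurement, since purifying and then applying Hayashi's measurement is itself
a PGM of the kind used here~\cite[App.~A]{PSTW}. The longer argument does give
more than Eq.~\eqref{eq:HHJWY}: it has no logarithm, and it leads to efficient
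circuits.

\subsection{Earlier lower bounds}

Haah et al.\ derived their lower bound from three packing nets and the
inequalities of Fano and Holevo. Its logarithmic loss was removed by
Yuen~\cite{Yuen} for fidelity and by Scharnhorst, Spilecki and
Wright~\cite{SSW} for trace distance. Ref.~\cite{NZ} gives a proof by Fisher
information. Closest to ours is the proof of Chen, Zhang and Yu~\cite{CZY},
who treat channels as well as states. They dominate all members of a packing
by one operator of small trace. We follow that strategy, on a family of states
from Ref.~\cite{HHJWY}. We shorten it by writing the dominating operator in
closed form and by dispensing with the packing.

\section{Review of the symmetric subspace}

Let $P_\pi$ permute the factors of $(\bbC^N)^{\ot n}$ according to the
permutation $\pi$. The projector onto the symmetric subspace is
$\Pi_N=\frac1{n!}\sum_\pi P_\pi$. This subspace has an orthonormal basis
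labeled by $N$ occupation numbers with sum $n$, so its dimension is
\[
D_N=\binom{n+N-1}{n}\le(n+1)^N .
\]
For every $\phi\in\bbC^N$ the vector $\phi^{\ot n}$ is symmetric, and hence
\begin{equation}
\proj\phi^{\ot n}\le\|\phi\|^{2n}\,\Pi_N .
\label{eq:dom}
\end{equation}
For a uniformly random unit vector $\psi\in\bbC^N$ there is the standard
formula~\cite{Harrow}
\begin{equation}
\E\proj\psi^{\ot n}=\Pi_N/D_N .
\label{eq:avg}
\end{equation}
(For a standard complex Gaussian vector $g$, Wick's formula reads
$\E\proj g^{\ot n}=\sum_\pi P_\pi$. The length and direction of $g$ are
independent, and taking the trace fixes the constant.) To estimate dimensions
we use the binomial series
\begin{equation}
\sum_{j\ge0}\binom{j+N-1}{j}x^j=(1-x)^{-N},\qquad 0\le x<1 .
\label{eq:series}
\end{equation}

\section{Bound on tensor powers}

Choose $k$ uniformly from $\{1,\dots,d\}$, choose a uniformly random unit
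vector in $\bbC^d\ot\bbC^k$, and let $\sigma$ be its reduced state on
$\bbC^d$. Write $\rd\sigma$ for the probability distribution of $\sigma$, and
put
\[
S=\int\sigma^{\ot n}\,\rd\sigma .
\]

\begin{lem}\label{lem:S}
The operator $S$ is positive definite and commutes with $A^{\ot n}$ for every
$d\times d$ matrix $A$. If $X\ge0$ is a $d\times d$ matrix of rank at most
$r$, then
\begin{equation}
X^{\ot n}\le d\,D_{dr}\,(\tr X)^n\,S .
\label{eq:S}
\end{equation}
\end{lem}

\begin{proof}
By Eq.~\eqref{eq:avg},
\begin{equation}
S=\frac1d\sum_{k=1}^d\frac{\tr_2\Pi_{dk}}{D_{dk}} .
\label{eq:Ssum}
\end{equation}
A permutation acts on $(\bbC^d\ot\bbC^k)^{\ot n}$ as $P_\pi\ot P_\pi$, whose
partial trace is a multiple of $P_\pi$. So $S$ is a linear combination of the
$P_\pi$, and each of these commutes with $A^{\ot n}$.

Next, purify $X$ by a vector $\phi\in\bbC^d\ot\bbC^r$, so that
$\|\phi\|^2=\tr X$. The partial trace of Eq.~\eqref{eq:dom} is
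$X^{\ot n}\le(\tr X)^n\tr_2\Pi_{dr}$. Keeping only the term $k=r$ in
Eq.~\eqref{eq:Ssum} gives $\tr_2\Pi_{dr}\le dD_{dr}S$, and Eq.~\eqref{eq:S}
follows. The case $X=I$, $r=d$ shows that $S$ is positive definite.
\end{proof}

\section{Tomography}

We measure with the PGM of the ensemble $\{\sigma^{\ot n},\rd\sigma\}$ and
report the outcome as the estimate $\hat\rho$. By Lemma~\ref{lem:S}, its
elements are
\[
M_\sigma=S^{-1/2}\sigma^{\ot n}S^{-1/2}=S^{-1}\sigma^{\ot n}.
\]
They are positive semidefinite and $\int M_\sigma\,\rd\sigma=I$, so
$M_\sigma\,\rd\sigma$ is a POVM. It depends only on $d$ and $n$.

\begin{thm}\label{thm:UB}
For every state $\rho$ of rank at most $r$ and every $\delta\in(0,1)$,
\begin{equation}
\Pr[F(\rho,\hat\rho)\le1-\delta]\le d\,D_{dr}\,(1-\delta)^{2n}.
\label{eq:tail}
\end{equation}
This probability is at most $\eta$ as soon as
\begin{equation}
n\ge\frac{dr\ln(1/\delta)+\ln(d/\eta)}{\delta}.
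\label{eq:n}
\end{equation}
\end{thm}

\begin{proof}
Fix an outcome $\sigma$ and let $X=\sqrt{\sqrt\rho\,\sigma\sqrt\rho}$. Then
$X$ has rank at most $r$ and trace $F=F(\rho,\sigma)$. The probability density
of this outcome is
\begin{align}
\tr(M_\sigma\rho^{\ot n})
&=\tr\bigl(S^{-1}X^{\ot n}\,X^{\ot n}\bigr)\nonumber\\
&\le d\,D_{dr}\,F^n\,\tr\bigl(S^{-1}X^{\ot n}\,S\bigr)\nonumber\\
&=d\,D_{dr}\,F^{2n}.
\label{eq:main}
\end{align}
In the first line we moved one factor $(\sqrt\rho)^{\ot n}$ around the trace
and commuted it past $S^{-1}$. In the second we applied Eq.~\eqref{eq:S} to
the last factor. This is allowed because $S^{-1}X^{\ot n}\ge0$, being a
product of commuting positive operators.

Integrating Eq.~\eqref{eq:main} over the set where $F\le1-\delta$ gives
Eq.~\eqref{eq:tail}, since $\rd\sigma$ has total mass one. Finally, the term
$j=n$ of Eq.~\eqref{eq:series} shows that
$D_{dr}(1-\delta)^n\le\delta^{-dr}$. So the right side of
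Eq.~\eqref{eq:tail} is at most $d\,\delta^{-dr}e^{-n\delta}$, which gives
Eq.~\eqref{eq:n}.
\end{proof}

Both $d$ and $D_{dr}$ are at most $(n+1)^{dr}$, so Eq.~\eqref{eq:tail} implies
the bound~\eqref{eq:HHJWY} of Haah et al.\ for all values of the parameters.
For fixed $\eta$, Eq.~\eqref{eq:n} asks for $O(dr/\delta)\ln(2/\delta)$
copies. Taking $\delta=\eps^2/2$ in Eq.~\eqref{eq:FvdG} shows that
$O(dr/\eps^2)\ln(2/\eps)$ copies give trace distance $\eps$.

\section{Lower bounds}

\begin{thm}\label{thm:LB}
Let $0<\eps\le1/2$ and $0<\eta<1$. Suppose that some measurement on $n$ copies
outputs a state $\hat\rho$ with $\Pr[T(\rho,\hat\rho)\le\eps]\ge1-\eta$,
for every state $\rho$ on $\bbC^d$ of rank at most $r$. Then
\[
n\ge C\,dr/\eps^2,
\]
where $C>0$ depends only on $\eta$.
\end{thm}

Haah et al.\ write the accuracy as $\eps'/2$ with $\eps'\in(0,1)$. Their bound
has the additional factor $(1-\eps')^2/\ln(d/r\eps')$, or $(1-\eps')^2$ when
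$r=d$. Both factors are at most one, because $\ln(d/r\eps')\ge1-\eps'$, so
Theorem~\ref{thm:LB} covers their whole range. By Eq.~\eqref{eq:FvdG} it also
shows that infidelity $\delta\le1/8$ requires $\Omega(dr/\delta)$ copies.

\begin{proof}
Draw $\rho$ from an ensemble of states of rank at most $r$. Suppose that an
operator $B$ and a number $\beta$ satisfy
\begin{equation}
\rho^{\ot n}\le B,\qquad \Pr_\rho[T(\rho,\sigma)\le\eps]\le\beta ,
\label{eq:hard}
\end{equation}
the first for every member $\rho$ and the second for every state $\sigma$. Let
$M(\rd\sigma)$ be the given POVM. As in the usual dual bound for state
discrimination~\cite{YKL},
\begin{align}
1-\eta
&\le\E_\rho\int_{T(\rho,\sigma)\le\eps}\tr[M(\rd\sigma)\rho^{\ot n}]
\nonumber\\
&\le\int\Pr_\rho[T(\rho,\sigma)\le\eps]\,\tr[M(\rd\sigma)B]
\le\beta\tr B .
\label{eq:guess}
\end{align}
Lemma~\ref{lem:ens} below provides two ensembles. Since $n+1\le2n$ and
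$\frac1{144}-\frac1{299}\ge\frac1{300}$, they give
\begin{align}
1-\eta&\le8n\eps^2,\label{eq:I}\\
1-\eta&\le\exp(900n\eps^2-dr/3000)\quad\text{if }d\ge4.\label{eq:II}
\end{align}
Put $K=\max\{10,\,6000\ln\frac1{1-\eta}\}$. If $dr\ge K$, then $d\ge4$, and
Eq.~\eqref{eq:II} gives $900n\eps^2\ge dr/6000$. If $dr<K$, then
Eq.~\eqref{eq:I} gives $8n\eps^2\ge(1-\eta)dr/K$.
\end{proof}

\begin{lem}\label{lem:ens}
For $0<\eps\le1/2$ there are ensembles of states of rank at most $r$ that
satisfy Eq.~\eqref{eq:hard} with the following parameters, for some
$m\ge dr/10$.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & $\tr B\le$ & $\beta$ & {\rm condition}\\
\hline
{\rm I} & $n+1$ & $4\eps^2$ & $d\ge2$\\
\hline
{\rm II} & $\exp(900n\eps^2+m/299)$ & $\exp(-m/144)$ & $d\ge4$\\
\hline
\end{tabular}
\end{center}
\end{lem}

The next two subsections prove the lemma. The only outside result they use is
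concentration of measure on the unitary group.

\begin{lem}[Corollary 17 of Ref.~\cite{MM}, applied to $-f$]\label{lem:conc}
Let $f$ be a real function on $\mathbb U(\ell)$ with
$|f(U)-f(U')|\le L\|U-U'\|_2$. For Haar-random $U$ and every $u>0$,
\[
\Pr[f(U)\le\E f-u]\le\exp\Bigl(-\frac{\ell u^2}{12L^2}\Bigr).
\]
\end{lem}

\subsection{Ensemble I}

Take a uniformly random pure state $\psi$ in a fixed two-dimensional subspace.
By Eq.~\eqref{eq:dom} we may use $B=\Pi_2$, which has trace $n+1$. If one
member $\phi$ is within trace distance $\eps$ of $\sigma$, then all such
members are within $2\eps$ of $\phi$. The squared distance
$1-|\langle\psi|\phi\rangle|^2$ is uniform on $[0,1]$, so this has probability
at most $4\eps^2$.

\subsection{Ensemble II}

Let $s=\min\{r,\lfloor d/4\rfloor\}$, $\ell=d-s$ and $m=s\ell$. Since
$d\ge4$, we have $s\ge r/7$ and $\ell\ge3d/4\ge3s$. In particular
$m\ge dr/10$. Let $V$ consist of the first $s$ columns of a Haar-random
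$U\in\mathbb U(\ell)$. With $t=\sqrt3\,\eps$, define
\[
A_V=\frac1{\sqrt s}\begin{pmatrix}\sqrt{1-t^2}\,I_s\\ t\,V\end{pmatrix},
\qquad \rho_V=A_VA_V^\dagger .
\]
These states have rank $s$. They form the family from which the first packing
net of Ref.~\cite{HHJWY} is drawn. The entries of $A_V$ are the coordinates of
a purification $\psi_V\in\bbC^d\ot\bbC^s$ of $\rho_V$. Separating the two
blocks gives
\[
\psi_V=\sqrt{1-t^2}\,\Phi+t\,\xi_V ,
\]
where $\Phi$ is a fixed unit vector and $\xi_V$ is a unit vector in a fixed
$m$-dimensional subspace $\mathcal K$ orthogonal to $\Phi$.

\subsubsection{The operator $B$}

On $\bbC\Phi\oplus\mathcal K$ let $W=1\oplus wI_m$ with $w=1/300$. The vector
$W^{-1/2}\psi_V$ has squared norm $1-t^2+t^2/w\le e^{900\eps^2}$. Apply
Eq.~\eqref{eq:dom} to it and conjugate by $(W^{1/2})^{\ot n}$, which commutes
with $\Pi_{m+1}$. The result is
\[
\proj{\psi_V}^{\ot n}\le e^{900n\eps^2}\,W^{\ot n}\Pi_{m+1}.
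\]
Extend the right side by zero to $(\bbC^d\ot\bbC^s)^{\ot n}$, and let $B$ be
its image under $\tr_2$. Then $\rho_V^{\ot n}\le B$ for all $V$. There are
$\binom{j+m-1}{j}$ occupation-number basis vectors with $j$ particles in
$\mathcal K$, and $W^{\ot n}$ multiplies each by $w^j$. So
Eq.~\eqref{eq:series} gives
\[
\tr(W^{\ot n}\Pi_{m+1})\le(1-w)^{-m}\le e^{m/299},
\]
which is the stated bound on $\tr B$.

\subsubsection{The probability $\beta$}

Fix a state $\sigma$ and let $f(U)=T(\rho_V,\sigma)$. By the triangle
inequality and Eq.~\eqref{eq:Tpure},
\[
|f(U)-f(U')|\le\|A_V-A_{V'}\|_2\le\frac t{\sqrt s}\,\|U-U'\|_2 .
\]
To bound the mean of $f$ from below, consider the projector
\[
Q_V=J_VJ_V^\dagger,\qquad
J_V=\frac12\begin{pmatrix}I_s\\ \sqrt3\,V\end{pmatrix}.
\]
Since $\E V=0$ and $\E VV^\dagger=(s/\ell)I_\ell\le I_\ell/3$, we have
$\E Q_V\le I/4$, and so $\E\tr(Q_V\sigma)\le1/4$. On the other hand,
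\begin{align*}
\tr(Q_V\rho_V)&=\|J_V^\dagger A_V\|_2^2
=\tfrac14\bigl(\sqrt{1-3\eps^2}+3\eps\bigr)^2\\
&=\tfrac14+\tfrac32\eps\bigl(\eps+\sqrt{1-3\eps^2}\bigr)
\ge\tfrac14+\tfrac32\eps ,
\end{align*}
because $1-3\eps^2\ge(1-\eps)^2$ for $0<\eps\le1/2$. Hence
$\E f\ge\E\tr[Q_V(\rho_V-\sigma)]\ge3\eps/2$. Lemma~\ref{lem:conc} with
$u=\eps/2$ and $L^2=3\eps^2/s$ now gives
\[
\Pr[T(\rho_V,\sigma)\le\eps]\le e^{-s\ell/144}=e^{-m/144}.
\]
This proves Lemma~\ref{lem:ens}, and with it Theorem~\ref{thm:LB}.

\section{Discussion}

Theorems~\ref{thm:UB} and~\ref{thm:LB} recover the main result of Haah et al.,
the upper bound and its matching lower bound, each in a slightly stronger
form. Both rest on Eq.~\eqref{eq:dom}. An operator that dominates the possible
inputs limits what any measurement can learn, as in Eq.~\eqref{eq:guess}. When
it is also proportional to an average of tensor powers and commutes with them,
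dividing by it produces a good measurement, as in Eq.~\eqref{eq:main}.

We have not treated the separate lower bound of Ref.~\cite{HHJWY} for
independent measurements, and we make no claim about running time. Our upper
bound also keeps a factor $\ln(2/\delta)$ that is known to be
unnecessary~\cite{PSW,PSTW}. We do not know whether it can be removed using
only commutation and domination.

\end{document}
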